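# THE EXPECTED NUMBER OF OPTIMAL MATCHINGS IN "LEAST-SQUARES" REGISTRATION OF RANDOM PLANAR IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

When one planar image of $k$ points is rotated and scaled against another, the optimal least-squares matching is constant on the cells of a conical subdivision of the complex plane. There can be $k(k-1)$ cells. We determine how many there are on average when the images are independent uniform samples from two bounded convex regions with smooth, positively curved boundaries. The answer is $(\gamma+o(1))\,k\ln k$, where $\gamma\ge 1$ is an explicit integral of the optimal transport maps between the regions, and $\gamma=1$ exactly when both regions are discs. In the same model, the parametric simplex algorithm for registration, with a standard perturbation against degeneracy, makes $O(k^2\ln k)$ pivots in expectation.

## 1. Background of the Problem

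We study the following question: *Two planar images of $k$ points each are drawn at random, and one of them is turned through a full revolution. How many different matchings become optimal, in the least-squares sense, along the way?*

The question comes from the exact registration algorithm of ZIKAN [17]. Zikan showed that the complex multipliers for which a given matching is optimal form a convex cone. His algorithm walks around the origin by parametric simplex pivots and tests one matching from each cone. He recorded the belief that the number of pivots is quadratic in $k$.

For general parametric assignment problems, the number of optimal matchings can be superpolynomial; see HRUBEŠ and YEHUDAYOFF [14]. For rotations, BHATTACHARJEE, CAMPBELL, and SHOME [5] recently proved that there are at most $k(k-1)$ cones and that this bound is attained, answering a question of Rote. Their counting identity also shows that generic images have at least $k/2$ cones. Theirs is the closest earlier work, and we know of nothing that narrows this range for random images.

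Average-case analyses of parametric pivoting, such as that of BORGWARDT [6], draw the constraints at random. Here the constraints are fixed and the $k^2$ costs depend on only $4k$ random coordinates. The *cost* of a random planar matching is well understood, through the work of AJTAI, KOMLÓS, and TUSNÁDY [1], CARACCIOLO, LUCIBELLO, PARISI, and SICURO [9], and AMBROSIO, STRA, and TREVISAN [3]. The last two papers obtain its logarithmic growth from a sum of reciprocal eigenvalues. Such a sum will also count the cones.

We identify $\mathbb C$ with $\mathbb R^2$, write $\langle\cdot,\cdot\rangle$ for the inner product, and let $J$ denote multiplication by $i$. Let $A=(a_1,\dots,a_k)$ and $B=(b_1,\dots,b_k)$ be two images, $k\ge2$. A permutation $\pi$ minimizes $\sum_j|a_{\pi(j)}-rb_j|^2$ if and only if it solves

$$\max_\pi\ \sum_{j=1}^k\langle a_{\pi(j)},\,r b_j\rangle . \tag{1-1}$$

We then call $\pi$ *optimal at $r$*. The sets on which the individual permutations are optimal form the *conical subdivision* of the $r$-plane. Let $N(A,B)$ be the number of its two-dimensional cells. Translating either image leaves the subdivision unchanged.

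A *region* is a bounded open convex set in the plane whose boundary is $C^\infty$ and has positive curvature. Its area is denoted by $|\cdot|$. Throughout, $K$ and $L$ are fixed regions, the $a_i$ are uniform on $K$, the $b_j$ are uniform on $L$, and all $2k$ points are independent. Two independent scans of one object correspond to the case in which $K$ and $L$ are similar.

Put $L_\theta=e^{i\theta}L$, and let $\nabla\psi_\theta$ be the least-squares transport map from the uniform distribution on $L_\theta$ to that on $K$. Define

$$\beta(\theta)=\frac{1}{4\pi\sqrt{|K||L|}}\int_{L_\theta}\Delta\psi_\theta\,dx,\qquad \gamma=\int_0^{2\pi}\beta(\theta)\,d\theta . \tag{1-2}$$

Our main result, Theorem 5.2, gives

$$\mathbb E\,N(A,B)=(\gamma+o(1))\,k\ln k\qquad(k\to\infty). \tag{1-3}$$

For two discs the expected number of cells is thus asymptotic to $k\ln k$.

The proof runs as follows. Each change of matching exchanges partners around a simple polygon. The expected number of changes is essentially an integral of the polygon's area against a measure on tied configurations. We expand this area by Parseval's formula. An integration by parts then shows that an eigenfunction with eigenvalue $\lambda$ contributes about $k/(|L|\lambda)$, and Weyl's law supplies the logarithm.

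## 2. On Optimal Transport between the Two Regions

This section collects the published results that we use and their immediate consequences.

**Theorem 2.1.** *For each $\theta$ there is a convex function $\psi_\theta\in C^\infty(\overline{L_\theta})$, unique up to an additive constant, whose gradient $T_\theta$ is a diffeomorphism of $\overline{L_\theta}$ onto $\overline K$ with $\det DT_\theta=|K|/|L|$. The derivatives of each order of $T_\theta$ and $T_\theta^{-1}$ are bounded uniformly in $\theta$.*

**Proof:** See BRENIER [7] for existence and uniqueness, and CAFFARELLI [8] and URBAS [16] for regularity. The estimates depend only on the size, smoothness, and convexity bounds of the two regions, which rotation does not change. □

**Proposition 2.2.** *We have $\gamma\ge1$, with equality if and only if $K$ and $L$ are discs. If $L$ is a disc and $K$ is an ellipse with semiaxes $s$ and $t$, then $\gamma=(s+t)/(2\sqrt{st})$.*

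**Proof:** The inequality between arithmetic and geometric means gives $\Delta\psi_\theta\ge2\sqrt{|K|/|L|}$, so $\beta(\theta)\ge1/(2\pi)$. Equality holds exactly when $D^2\psi_\theta$ is a constant multiple of the identity, that is, when $K$ is homothetic to $L_\theta$. This happens for almost every $\theta$ only if both regions are discs. For the unit disc and the ellipse, $D^2\psi_\theta$ is constant with eigenvalues $s$ and $t$. □

From now on we work at a fixed $\theta$ unless we say otherwise. We drop the subscript, write $L$ and $B$ for $L_\theta$ and $e^{i\theta}B$, and call a permutation *optimal* if it is optimal at $r=1$. The letter $C$ denotes positive constants that depend on the two regions but not on $\theta$ or $k$. Set

$$S=D^2\psi,\qquad \tau=\operatorname{trace}S,\qquad d\mu=\tau\,dx,\qquad u(a,b)=a-T(b).$$

The eigenvalues of $S$ lie between $1/C$ and $C$. Let $\psi^*$ be the Legendre transform of $\psi$, so that $\nabla\psi^*=T^{-1}$ on $K$. The function

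$$c(a,b)=\psi^*(a)+\psi(b)-\langle a,b\rangle$$

is uniformly convex in each variable. It vanishes, together with its gradient, when $a=T(b)$. Therefore

$$|u|^2/C\le c\le C|u|^2,\qquad |u|/C\le|T^{-1}(a)-b|\le C|u|. \tag{2-1}$$

Write $u_j=u(a_{\pi(j)},b_j)$, where $\pi$ is the optimal permutation, which is almost surely unique.

**Lemma 2.3.** $\ \mathbb E\sum_j|u_j|^2\le C\ln k$.

**Proof:** If $(a_j)$ and $(a'_j)$ are independent uniform samples of size $k$ from $K$, then $\mathbb E\min_\pi\sum_j|a_{\pi(j)}-a'_j|^2\le C\ln k$. This is the upper bound of Ajtai, Komlós, and Tusnády, in the form proved for Lipschitz domains by AMBROSIO, GOLDMAN, and TREVISAN [2]. Take $a'_j=T(b_j)$. The optimal permutation minimizes $\sum_jc(a_{\pi(j)},b_j)$, so (2-1) gives the claim. □

Let $\tilde S=J^TSJ$ be the cofactor matrix of $S$, and consider the eigenvalue problem

$$-\operatorname{div}(\tilde S\nabla\phi_q)=\lambda_q\,\tau\,\phi_q\ \text{ in }L,\qquad \phi_q=0\ \text{ on }\partial L .$$

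Order the eigenvalues increasingly, and choose the $\phi_q$ to form an orthonormal basis of $L^2(\mu)$. The vector fields

$$v_q=-\lambda_q^{-1}J\nabla\phi_q$$

are divergence-free and tangent to $\partial L$. We have $\operatorname{curl}X=\operatorname{div}(J^TX)$ for every field $X$, and the columns of $\tilde S$ are divergence-free. It follows that

$$\operatorname{curl}(Sv_q)=\tau\phi_q,\qquad \operatorname{curl}(SJx)=\tau,\qquad \int_L\langle v_q,Sv_q\rangle\,dx=\frac1{\lambda_q}. \tag{2-2}$$

Let $\|\cdot\|_{(n)}$ be the $L^2$ Sobolev norm of order $n$ on $L$.

**Lemma 2.4.** *(a) As $\lambda\to\infty$, $\sum_{\lambda_q\le\lambda}\lambda_q^{-1}\sim|L|\,\beta\ln\lambda$. The sum is always at most $C\ln(2+\lambda)$.*

*(b) Let $\lambda\ge1$, $f=\sum t_q\phi_q$, and $v=\sum t_qv_q$, where the sums run over $\lambda_q\le\lambda$ and $\sum t_q^2=1$. Then*

$$\|v\|_{(n+1)}\le C\lambda^{n/2}\quad(0\le n\le3),\qquad \|f\|_\infty+\|Dv\|_\infty\le C\lambda^{1/2}. \tag{2-3}$$

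**Proof:** By Weyl's law (HÖRMANDER [13, Section 17.5]), the number of eigenvalues up to $\lambda$ is asymptotic to

$$\frac{\lambda}{4\pi}\int_L\frac{\tau\,dx}{\sqrt{\det S}}=\lambda|L|\beta .$$

Comparison with the Laplacian gives $\lambda_q\ge q/C$. Part (a) follows by summation.

For (b), let $\mathcal L=-\tau^{-1}\operatorname{div}(\tilde S\nabla\,\cdot\,)$. Elliptic regularity (GILBARG and TRUDINGER [12, Chapter 8]) gives $\|s\|_{(n+2)}\le C\|\mathcal Ls\|_{(n)}$ for smooth $s$ vanishing on $\partial L$ and $n\le3$. Iteration and interpolation yield $\|f\|_{(n)}\le C\lambda^{n/2}$ for $n\le4$. Since $v=-J\nabla\mathcal L^{-1}f$, the first estimate follows. The second follows from Agmon's inequality $\|h\|_\infty^2\le C\|h\|_{(0)}\|h\|_{(2)}$. □

## 3. Walls and the Exchange Functional

For distinct permutations $\pi$ and $\pi'$, define the gap

$$g(A,B)=\sum_j\langle a_{\pi'(j)}-a_{\pi(j)},\,b_j\rangle .$$

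The *wall* of $\{\pi,\pi'\}$ is the set of $(A,B)\in K^k\times L^k$, each image consisting of distinct points, for which both permutations are optimal. On it $g=0$, while $\nabla_Ag$ and $\nabla_Bg$ are nonzero. Give the wall the measure

$$\frac{d\mathcal H^{4k-1}}{|K|^k|L|^k\,|\nabla g|},$$

where $\mathcal H$ is Hausdorff measure. Let $\nu=\nu_\theta$ be the sum of these measures over all unordered pairs $\{\pi,\pi'\}$.

By the coarea formula, $\nu$ is the average over $A$ of measures $\nu_A$ on the slices with $A$ fixed, given on each wall by

$$d\nu_A=\frac{d\mathcal H^{2k-1}(B)}{|L|^k\,|\nabla_Bg|}.$$

In the same way, $\nu$ is the average over $B$ of measures $\nu^B$.

For a vector field $v$ on $L$, the *exchange functional* is the rate at which the gap changes when the points of $B$ move along $v$:

$$\Lambda(v)=\sum_j\langle a_{\pi'(j)}-a_{\pi(j)},\,v(b_j)\rangle . \tag{3-1}$$

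Interchanging $\pi$ and $\pi'$ changes only its sign. We write $\Lambda(J)$ for its value on the rotation field $x\mapsto Jx$.

**Lemma 3.1.** *At $\nu$-almost every point, exactly two permutations are optimal, they differ by a single cycle, and no three points of $B$ are collinear.*

**Proof:** Fix $A$. The vectors $(a_{\pi(j)})_j\in\mathbb R^{2k}$ are distinct and have equal norms, so no three are collinear. A tie among three permutations therefore confines $B$ to a subspace of codimension two. If two optimal permutations differed by several cycles, switching only one cycle would give a third optimal permutation. Finally, collinearity of three given points is the vanishing of an irreducible quadratic polynomial, and this defines a null subset of any hyperplane. □

The next lemma is an instance of the Kac–Rice formula. In it $\theta$ varies, and $B$ is the unrotated image.

**Lemma 3.2.** *Almost surely, the rays of the conical subdivision are the directions $\theta\in[0,2\pi)$ for which $(A,e^{i\theta}B)$ lies on a wall, and their number is $N(A,B)$. For every measurable $h\ge0$,*

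$$\mathbb E\sum_{\text{rays }\theta}h(\theta,A,e^{i\theta}B)=\int_0^{2\pi}\!\!\int h\,|\Lambda(J)|\,d\nu_\theta\,d\theta . \tag{3-2}$$

**Proof:** Fix $A$. The rotations of a subspace of codimension two sweep out a null set, so almost surely no triple tie occurs at any angle. Almost surely, too, each function $\theta\mapsto g(A,e^{i\theta}B)$ is a nonzero sinusoid, which changes sign at its zeros. Thus the optimal permutation changes exactly when a wall is met. There are at least two cells, and they are cyclically ordered, so cells and rays are equal in number.

Let $B'$ range over the hyperplane $g(A,\cdot)=0$. The map $(\theta,B')\mapsto e^{-i\theta}B'$ has Jacobian

$$\frac{|\langle\nabla_Bg,JB'\rangle|}{|\nabla_Bg|}=\frac{|\Lambda(J)|}{|\nabla_Bg|}.$$

Apply the area formula on each wall and average over $A$. □

**Lemma 3.3.** *Fix $A$. For each $\pi$ let $X^\pi=(X_1^\pi,\dots,X_k^\pi)$ be a smooth vector field on $\overline L^{\,k}$. Assume that $X_j^\pi$ has nonpositive outward normal component whenever $b_j\in\partial L$. Then*

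$$\int\langle X^{\pi'}-X^\pi,\nabla_Bg\rangle\,d\nu_A\ \le\ -\,\mathbb E\big[\operatorname{div}_BX^{\pi}\ \big|\ A\big], \tag{3-3}$$

*where on the right $\pi$ is the optimal permutation. Equality holds if the normal components vanish. The same statement holds with the roles of the images interchanged.*

**Proof:** The set of $B\in L^k$ for which $\pi$ is optimal is convex. Along its wall with $\pi'$, its outward unit normal is $\nabla_Bg/|\nabla_Bg|$. Apply the divergence theorem to $X^\pi$ on this set, sum over $\pi$, and divide by $|L|^k$. The walls contribute the negative of the left side of (3-3), and the boundary of $L^k$ contributes a nonpositive amount. □

The following identity is the source of (1-3). It is similar in spirit to the sum rules for the jumps of ground states in disordered elastic systems; see LE DOUSSAL and WIESE [15].

**Theorem 3.4.** *If $v$ is smooth on $\overline L$, divergence-free, and tangent to $\partial L$, then*

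$$\int\Lambda(v)^2\,d\nu=\frac k{|L|}\int_L\langle v,Sv\rangle\,dx-\mathbb E\sum_j\big\langle Dv(b_j)\,v(b_j),\,u_j\big\rangle . \tag{3-4}$$

**Proof:** Put

$$\Phi^\pi=\sum_l\langle v(b_l),\,a_{\pi(l)}-T(b_l)\rangle,\qquad X_j^\pi=\Phi^\pi\,v(b_j).$$

Since $\Phi^{\pi'}-\Phi^\pi=\Lambda(v)$, the integrand on the left of (3-3) is $\Lambda(v)^2$. Since $\operatorname{div}v=0$, for the optimal $\pi$ we have

$$\operatorname{div}_BX^\pi=\sum_j\langle v(b_j),\nabla_{b_j}\Phi^\pi\rangle=\sum_j\Big(\langle Dv\,v,u_j\rangle-\langle v,Sv\rangle\Big)(b_j).$$

Use the equality case of Lemma 3.3 and average over $A$. □

## 4. The Polygon of an Exchange

Consider a point of a wall as in Lemma 3.1. Relabel so that the cycle involves the indices $1,\dots,m$, with $\pi(j)=j$ and $\pi'(j)=j+1$ modulo $m$. Let $\Gamma$ be the closed polygonal curve in $K\times L$ with successive corners

$$(a_1,b_1),\ (a_2,b_1),\ (a_2,b_2),\ \dots,\ (a_m,b_m),\ (a_1,b_m).$$

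Its sides alternate between *$a$-steps*, on which only $a$ moves, and *$b$-steps*. Let $ds$ be its element of arc length and $\ell$ its length.

Part (b) of the next lemma is due to [5]. A related noncrossing theorem is in CARACCIOLO, SICURO, and SPORTIELLO [10]. We include a proof because we also need part (a).

**Lemma 4.1.** *(a) Any two points $(a,b)$ and $(a',b')$ of $\Gamma$ satisfy $\langle a-a',b-b'\rangle\ge0$.*

*(b) If $m\ge3$, the closed polygon $b_1b_2\cdots b_m$ is simple.*

**Proof:** By linear programming duality there are numbers $y_i$ and $z_j$ with $y_i+z_j\ge\langle a_i,b_j\rangle$, with equality on the pairs of every optimal matching. Put $\varphi(x)=\max_i(\langle a_i,x\rangle-y_i)$. At every corner $(a,b)$ of $\Gamma$, the vector $a$ is a subgradient of $\varphi$ at $b$. This relation defines a convex set in either variable when the other is fixed, so it holds along every step. Part (a) is the monotonicity of subgradients.

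Suppose two sides of the polygon cross at a point $x$. Since no three vertices are collinear, $x$ is interior to both sides and the sides are not parallel. They are projections of $b$-steps with distinct first coordinates $a$ and $a'$. By (a), $\langle a-a',b-x\rangle\ge0$ for every $b$ on the first side, so $a-a'$ is orthogonal to that side. It is likewise orthogonal to the second, which is impossible. □

Let $\Omega\subset L$ be the interior of the polygon, with $\Omega=\emptyset$ if $m=2$. Name $\pi$ and $\pi'$ so that the polygon runs counterclockwise. By (3-1), $\Lambda(v)=\oint_\Gamma\langle v(b),da\rangle$. Substitute $a=T(b)+u$. Green's theorem and an integration by parts give

$$\Lambda(v)=\int_\Omega\operatorname{curl}(Sv)\,dx-\oint_\Gamma\langle u,\,Dv(b)\,db\rangle . \tag{4-1}$$

By (2-2), the first term equals $\mu(\Omega)$ for the rotation field. For $v=v_q$ it equals

$$w_q=\int_\Omega\phi_q\,d\mu,\qquad\text{and}\qquad \sum_qw_q^2=\mu(\Omega). \tag{4-2}$$

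All our errors will be bounded by a single remainder $\mathcal R$. Define

$$\varepsilon=\sqrt{\frac{\ln k}{k}},\qquad \omega=1+\frac{|u|^2}{\varepsilon^2},\qquad \mathcal R=\min(\varepsilon,\ell)\oint_\Gamma\omega\,ds . \tag{4-3}$$

The function $u$ is $C$-Lipschitz in arc length. Hence $\omega$ varies by at most a factor $C$ on any arc of length at most $\varepsilon$.

**Lemma 4.2.** *At $\nu$-almost every point,*

$$\text{(a)}\ \ |\Lambda(J)-\mu(\Omega)|\le C\mathcal R,\qquad \text{(b)}\sum_{\lambda_q>\varepsilon^{-2}}w_q^2\le C\mathcal R,\qquad \text{(c)}\sum_{\lambda_q\le\varepsilon^{-2}}\big(\Lambda(v_q)-w_q\big)^2\le C\mathcal R .$$

**Proof:** (a) By (4-1), the left side is $|\oint\langle u,J\,db\rangle|$. If $\ell\ge\varepsilon$, use $|u|\le\varepsilon\omega$. If $\ell<\varepsilon$, subtract from $u$ its value at one point of $\Gamma$. This leaves the integral unchanged and bounds it by $C\ell^2\le C\mathcal R$.

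(b) Let $\Omega_\varepsilon$ be the set of points of $\Omega$ within distance $\varepsilon$ of its boundary. Its area is at most $C\varepsilon\ell$ if $\ell\ge\varepsilon$, and at most $\ell^2$ in any case. So $|\Omega_\varepsilon|\le C\mathcal R$.

The function $\chi=\min\{1,\operatorname{dist}(x,\mathbb R^2\setminus\Omega)/\varepsilon\}$ is Lipschitz and vanishes on $\partial L$. The part of $\chi$ in the eigenspaces with $\lambda_q>\varepsilon^{-2}$ has squared norm at most

$$\varepsilon^2\int_L\langle\nabla\chi,\tilde S\nabla\chi\rangle\,dx\le C|\Omega_\varepsilon| .$$

The squared norm of $1_\Omega-\chi$ is also at most $C|\Omega_\varepsilon|$. The triangle inequality gives (b).

(c) Let $v=\sum t_qv_q$, summed over $\lambda_q\le\varepsilon^{-2}$, with $\sum t_q^2=1$. By (4-1) and duality it suffices to prove

$$\Big|\oint_\Gamma\langle u,Dv\,db\rangle\Big|\le C\mathcal R^{1/2}. \tag{4-4}$$

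If $\ell<\varepsilon$, then (2-3) bounds the left side by

$$C\oint\frac{|u|}{\varepsilon}\,ds\le C\Big(\ell\oint\omega\,ds\Big)^{1/2}=C\mathcal R^{1/2}.$$

Assume now that $\ell\ge\varepsilon$. The three matrices $e\,(Je)^T$, for $e=(1,0)$, $(0,1)$, and $(1,1)/\sqrt2$, span the matrices of trace zero. Since $\operatorname{div}v=0$, the integral in (4-4) is a sum of three integrals of the form

$$I=\oint_\Gamma h(b)\,\langle u,e\rangle\,\langle Je,db\rangle,$$

where $h$ is a fixed linear combination of the entries of $Dv$.

Choose a maximal $\varepsilon$-separated set $\{x_p\}$ in $\overline L$, and let $D_p=\{x\in L:|x-x_p|<2\varepsilon\}$. Choose a partition of unity $\{\chi_p\}$ on $L$ such that $\chi_p$ vanishes outside $D_p$ and is $C/\varepsilon$-Lipschitz. Put

$$M_p=\sup_{D_p}\big(|Dv|+\varepsilon|D^2v|\big).$$

The sets $D_p$ are convex, contain discs of radius $\varepsilon/C$, and have bounded overlap. The rescaled Sobolev inequality on each of them, together with (2-3), gives

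$$\sum_p\varepsilon^2M_p^2\le C\sum_{n=0}^3\varepsilon^{2n}\|v\|_{(n+1)}^2\le C. \tag{4-5}$$

Let $I_p$ be the integral $I$ with $\chi_ph$ in place of $h$. We need only consider those $p$ for which $\Gamma$ has points with $b\in D_p$. Let $U_p$ be $\varepsilon$ plus the supremum of $|u|$ over these points. We claim that

$$|I_p|\le C\varepsilon M_pU_p. \tag{4-6}$$

To see this, slice by lines parallel to $e$. Then $I_p$ is the integral, over a range of lines of width $4\varepsilon$, of a signed sum of the values of $\chi_ph\langle u,e\rangle$ at the points where the polygon crosses the line. If $m=2$, the sum has at most two terms and is at most $CM_pU_p$.

If $m\ge3$, take a line that avoids the vertices and order the crossings along it. Those in $D_p$ are consecutive, and their signs alternate by Lemma 4.1(b). By Lemma 4.1(a), the values of $\langle a,e\rangle$ at these crossings are monotone. Their range is at most $CU_p$. Hence the sequence of values $\langle u,e\rangle=\langle a,e\rangle-\langle T(b),e\rangle$ has supremum and total variation at most $CU_p$. The corresponding bounds for $\chi_ph$ are $CM_p$. An alternating sum is at most the largest absolute value of its terms plus their total variation. So the sum is again at most $CM_pU_p$, which proves (4-6).

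For each $p$ under consideration, take an arc $\Gamma_p$ of length $\varepsilon$ that starts at a point with $b\in D_p$ and $|u|\ge U_p-2\varepsilon$. On this arc $U_p^2\le C\varepsilon^2\omega$, and $b$ stays within $3\varepsilon$ of $x_p$. The arcs therefore have bounded overlap, and

$$\sum_pU_p^2\le C\varepsilon\sum_p\int_{\Gamma_p}\omega\,ds\le C\mathcal R. \tag{4-7}$$

Now (4-4) follows from (4-5), (4-6), (4-7), and the Cauchy–Schwarz inequality. □

It remains to show that $\mathcal R$ is small on average. Write $|\sigma|$ for the length of a step $\sigma$, and put

$$Y_a=\sum_{a\text{-steps }\sigma}|\sigma|\int_\sigma\omega\,ds,\qquad Y_b=\sum_{b\text{-steps }\sigma}|\sigma|\int_\sigma\omega\,ds,\qquad W=\sum_{j=1}^k\Big(1+\frac{|u_j|^2}{\varepsilon^2}\Big).$$

Lemma 2.3 and the choice of $\varepsilon$ give $\mathbb EW\le Ck$.

**Lemma 4.3.** $\ \int Y_a\,d\nu_A\le C\,\mathbb E[W\mid A]\ $ *and* $\ \int Y_b\,d\nu^B\le C\,\mathbb E[W\mid B]$.

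**Proof:** Let $\Xi=c+c^2/\varepsilon^2$. In Lemma 3.3 take $X_j^\pi=\nabla_a\Xi(a_{\pi(j)},b_j)$, where

$$\nabla_a\Xi=\Big(1+\frac{2c}{\varepsilon^2}\Big)\big(T^{-1}(a)-b\big).$$

Since $T^{-1}(a)\in L$ and $L$ is convex, this field points inward when $b\in\partial L$. By (2-1), the Hessian of $\Xi$ in $a$ satisfies

$$D_a^2\Xi\ \ge\ \Big(1+\frac{2c}{\varepsilon^2}\Big)D^2\psi^*\ \ge\ \frac{\omega}{C}\,\mathrm{Id}.$$

Integrating along each $a$-step, we find that the integrand on the left of (3-3) is at least $Y_a/C$. On the other hand,

$$\operatorname{div}_b\nabla_a\Xi=-2\Big(1+\frac{2c}{\varepsilon^2}\Big)+\frac2{\varepsilon^2}\big\langle T(b)-a,\ T^{-1}(a)-b\big\rangle,$$

which is at most $C\omega$ in absolute value. This proves the first inequality. For the second, vary $A$ instead and use $\nabla_b\Xi=(1+2c/\varepsilon^2)(T(b)-a)$. □

**Lemma 4.4.** *For all sufficiently large $k$, uniformly in $\theta$,*

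$$\int\mathcal R\,d\nu\le\frac{Ck\ln k}{\ln\ln k}.$$

**Proof:** Let $\kappa(A)$ be the largest number of points of $A$ that lie on one curve of length at most $\varepsilon$. Define $\kappa(B)$ likewise, and let $\kappa_*$ be the smaller of the two.

Cut $\Gamma$ into arcs whose lengths lie between $\frac12\min(\varepsilon,\ell)$ and $\min(\varepsilon,\ell)$. Each point of $A$ or $B$ occurs in at most two corners. So an arc contains at most $2\kappa_*$ corners and consists of at most $3\kappa_*$ straight pieces. If these have lengths $\ell_i$ and belong to steps $\sigma_i$, then

$$\Big(\sum_i\ell_i\Big)^2\le3\kappa_*\sum_i\ell_i^2\le3\kappa_*\sum_i|\sigma_i|\,\ell_i .$$

Recall that $\omega$ is constant on the arc up to a factor $C$. Summing over the arcs, we obtain

$$\mathcal R\le C\kappa_*(Y_a+Y_b)\le C\big(\kappa(A)\,Y_a+\kappa(B)\,Y_b\big).$$

Lemma 4.3 now gives

$$\int\mathcal R\,d\nu\le C\,\mathbb E\big[(\kappa(A)+\kappa(B))\,W\big]. \tag{4-8}$$

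If $\kappa(A)>n$, then some sequence of $n+1$ distinct points of $A$ has consecutive distances with sum at most $\varepsilon$. The set of $n$-tuples of plane vectors with total length at most $\varepsilon$ has volume $(2\pi)^n\varepsilon^{2n}/(2n)!$. Hence

$$\Pr\{\kappa(A)>n\}\le\frac{k^{n+1}(2\pi)^n\varepsilon^{2n}}{|K|^n\,(2n)!}\le k\Big(\frac{C\ln k}{n^2}\Big)^n .$$

Take $n=\lceil10\ln k/\ln\ln k\rceil$. For large $k$ the quantity in parentheses is at most $(\ln k)^{-1/2}$, so the probability is at most $k^{-4}$. The same holds for $B$. Since $(\kappa(A)+\kappa(B))W\le Ck^3$ always, the right side of (4-8) is at most $Cn\,\mathbb EW+C/k$. □

## 5. The Number of Cells

For $0<\alpha\le1$, let $Q_\alpha=\{q:\lambda_q\le k^\alpha/\ln k\}$. Note that $Q_1=\{q:\lambda_q\le\varepsilon^{-2}\}$.

**Lemma 5.1.** *For fixed $\theta$ and $\alpha$, as $k\to\infty$,*

$$\int\sum_{q\in Q_\alpha}w_q^2\,d\nu=(\alpha\beta+o(1))\,k\ln k. \tag{5-1}$$

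*Both $\int\mu(\Omega)\,d\nu$ and $\int|\Lambda(J)|\,d\nu$ equal $(\beta+o(1))\,k\ln k$. For large $k$, all three integrals are at most $Ck\ln k$, uniformly in $\theta$.*

**Proof:** Sum (3-4) over the fields $v_q$ with $q\in Q_\alpha$. By (2-2) and Lemma 2.4(a), the first terms on the right add up to

$$\frac k{|L|}\sum_{q\in Q_\alpha}\frac1{\lambda_q}=(\alpha\beta+o(1))\,k\ln k .$$

By (2-3) and duality, $\sum_{q\in Q_1}|Dv_q(x)|^2\le C\varepsilon^{-2}$ at every $x$. By the Cauchy–Schwarz inequality, the sum of the second terms is therefore at most

$$\frac C\varepsilon\Big(\mathbb E\sum_j\sum_{q\in Q_1}|v_q(b_j)|^2\Big)^{1/2}\Big(\mathbb E\sum_j|u_j|^2\Big)^{1/2}\le\frac C\varepsilon\,(k\ln k)^{1/2}(\ln k)^{1/2}=Ck\sqrt{\ln k}$$

in absolute value. Here we used (2-2) and Lemmas 2.4(a) and 2.3. Thus (5-1) holds with $\Lambda(v_q)$ in place of $w_q$.

By Lemma 4.2(c) and Minkowski's inequality,

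$$\bigg|\Big(\int\sum_{q\in Q_\alpha}w_q^2\,d\nu\Big)^{1/2}-\Big(\int\sum_{q\in Q_\alpha}\Lambda(v_q)^2\,d\nu\Big)^{1/2}\bigg|\le C\Big(\int\mathcal R\,d\nu\Big)^{1/2}.$$

By Lemma 4.4 the right side is $o(\sqrt{k\ln k})$, which proves (5-1).

Take $\alpha=1$. Then (4-2) and Lemma 4.2(b) give the assertion about $\mu(\Omega)$, and Lemma 4.2(a) gives the one about $|\Lambda(J)|$. Each error estimate, and the upper bound in Lemma 2.4(a), is uniform in $\theta$. □

**Theorem 5.2.** *Let $A$ and $B$ be independent uniform samples of $k$ points from the regions $K$ and $L$. For every interval $\Theta\subseteq[0,2\pi)$, the expected number of rays of the conical subdivision with argument in $\Theta$ is*

$$\Big(\int_\Theta\beta(\theta)\,d\theta+o(1)\Big)\,k\ln k .$$

*In particular, $\mathbb E\,N(A,B)=(\gamma+o(1))\,k\ln k$.*

**Proof:** In (3-2) let $h$ be the indicator of $\theta\in\Theta$. Divide by $k\ln k$, and apply Lemma 5.1 and dominated convergence. □

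For generic images, the worst-case count $k(k-1)$ is attained exactly when every change of matching swaps two points [5]. Random images behave in the opposite way: in expectation, exchanges of bounded length account for a vanishing share of the changes.

**Theorem 5.3.** *Assume the hypotheses of Theorem 5.2.*

*(a) For every $n\ge2$, the expected number of rays at which at most $n$ points of $B$ change partners is at most $Cnk$.*

*(b) For fixed $0<\alpha\le1$, the expected number of rays whose polygon has area at most $k^{-\alpha}$ is at most $\big((1-\alpha)\gamma+o(1)\big)\,k\ln k$.*

**Proof:** (a) If $m\le n$, then

$$|\Lambda(J)|=\Big|\oint\langle J(b-b_1),da\rangle\Big|\le\ell^2\le2n\sum_\sigma|\sigma|^2\le2n(Y_a+Y_b).$$

Apply (3-2), Lemma 4.3, and $\mathbb EW\le Ck$.

(b) If $|\Omega|\le k^{-\alpha}$, then the bound on $\|f\|_\infty$ in (2-3) gives, for large $k$,

$$\sum_{q\in Q_\alpha}w_q^2\le C\,\frac{k^\alpha}{\ln k}\,\mu(\Omega)^2\le\frac{C\mu(\Omega)}{\ln k}.$$

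On this part of the walls, Lemma 4.2(a) therefore yields

$$|\Lambda(J)|\le\Big(\mu(\Omega)-\sum_{q\in Q_\alpha}w_q^2\Big)+\frac{C\mu(\Omega)}{\ln k}+C\mathcal R .$$

The right side is nonnegative on all the walls. By Lemmas 5.1 and 4.4, its integral is $((1-\alpha)\beta+o(1))\,k\ln k$, and it is uniformly $O(k\ln k)$. Conclude by (3-2) and dominated convergence. □

## 6. The Algorithm

The method of [5] recovers the subdivision by the search of EISNER and SEVERANCE [11], solving two assignment problems per cell. In our model, Theorem 5.2 lowers its worst-case count of $2k(k-1)$ problems to an expected $(2\gamma+o(1))\,k\ln k$.

Zikan's algorithm also makes degenerate pivots, so we must fix a rule for them. We use the classical perturbation whose feasible bases are the alternating bases of BARR, GLOVER, and KLINGMAN [4].

**ALGORITHM**

STEP 1: *Center both images. Fix $0<\eta<1/k$. Give each $a_i$ the supply $1-\eta$, give $b_1$ the demand $1-k\eta$, and give every other $b_j$ the demand $1$.*

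STEP 2: *Find an optimal basis of this transportation problem, with profits $\langle a_i,rb_j\rangle$, at $r=1+i$.*

STEP 3: *Move $r$ once around the square with corners $\pm1\pm i$, maintaining an optimal basis by parametric simplex pivots.*

STEP 4: *Compute the best rotation and scaling for the perfect matching in each basis, as in [17], and keep the best result.*

The description of an optimal basis as a union of optimal matchings, used in the next proof, is also developed in [10].

**Theorem 6.1.** *Under the hypotheses of Theorem 5.2, the expected number of pivots in Step 3 is at least $(\gamma-o(1))\,k\ln k$ and at most $(\gamma+o(1))\,k^2\ln k$.*

**Proof:** Centering adds only row and column constants to the profits, so we may ignore it.

A basis is a spanning tree, which we root at $b_1$. Suppose the subtree of a node contains $n_a$ points of $A$ and $n_b$ points of $B$, and call $n_a-n_b$ the *excess* of the node. The flow on the edge above the node is $n_a(1-\eta)-n_b$ for an $a$-node, and the negative of this for a $b$-node. It is never zero, so the problem is nondegenerate.

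In a feasible tree, $a$-nodes have excess at least $1$ and $b$-nodes have excess at most $0$. The excess of an $a$-node is $1$ plus the excesses of its children. Hence all $a$-nodes have excess exactly $1$, all $b$-nodes have excess $0$, and each $b$-node has exactly one child.

Pairing each $b$-node with its child gives a perfect matching $\pi_0$. Switching $\pi_0$ along the path from $a_i$ to the root gives a perfect matching $\pi_i$ of $A\setminus\{a_i\}$ with $B\setminus\{b_1\}$. The tree is the union of $\pi_0,\pi_1,\dots,\pi_k$. If the basis is optimal, complementary slackness shows that each of these matchings is optimal for its own pair of images.

Each reduced cost has the form $\operatorname{Re}(\bar r\zeta)$, where $\zeta$ is the alternating sum of the products $a_i\bar b_j$ around a cycle of the bipartite graph. For two different cycles, the ratio of the sums is a nonconstant rational function of the complex variables $a_i$ and $\bar b_j$, so it is almost surely not real. Thus each pivot occurs at its own angle and changes the optimal tree. At that angle one of $\pi_0,\dots,\pi_k$ changes. Conversely, every change of $\pi_0$ requires a pivot. The number of pivots therefore lies between $N(A,B)$ and

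$$N(A,B)+\sum_{i=1}^kN\big(A\setminus\{a_i\},\,B\setminus\{b_1\}\big).$$

Each term of the sum concerns independent uniform samples of size $k-1$. Apply Theorem 5.2. □

On average in this model, then, Zikan's quadratic estimate holds as an upper bound to within one logarithmic factor. The true order of the expected number of pivots remains open, as does the concentration of $N(A,B)$ about its mean. Our proof does not cover regions with corners, nonuniform densities, or the case in which one image is a noisy copy of the other.
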